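\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[left=3cm,top=2.5cm,bottom=2.5cm,right=3cm]{geometry}

\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\Cc{{\mathcal C}}
\def\Ec{{\mathcal E}}
\def\Fc{{\mathcal F}}
\def\Hc{{\mathcal H}}
\def\Kc{{\mathcal K}}
\def\Tc{{\mathcal T}}
\def\fP{\mathbf{P}}
\def\ve{\varepsilon}
\def\pa{\partial}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Competitive Kyle equilibrium with imperfect information]
{Competitive equilibrium and a phase transition in the Gaussian Kyle model with imperfect information and risk aversion}
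\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the continuous-time Gaussian Kyle model with an informed trader who has exponential utility and a noisy signal, under Kyle's condition that the price is the expected liquidation value given the order flow. When a closing order at maturity is allowed, an equilibrium exists for all parameter values. It is unique among equilibria in which her orders are affine in the past order flow and in her current marginal valuation, with a trading rate increasing in the latter. This equilibrium has a sharp threshold in the volume of noise trading, which is positive unless her initial endowment is very uncertain. Below the threshold she places no closing order, Kyle's lambda blows up at maturity, and the price reveals her initial valuation. At the threshold the unrevealed variance jumps from zero to a positive value. Above it, lambda stays bounded, revelation is incomplete, and she sends a closing order that the market predicts.
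\end{abstract}

\maketitle

\hrule
\tableofcontents
\hrule

\section{Introduction}

How much of a trader's private information reaches the price, and at what cost in liquidity? The model of Kyle \cite{kyle}, extended to general distributions by Back \cite{back}, is the standard setting for this question. An informed trader hides her orders among those of noise traders. Competing market makers see only the total, and quote the conditional expectation of the liquidation value, so that they break even. In continuous time the informed orders have zero conditional mean given public information, and all private information is in the price by maturity, whatever the amount of noise.

These conclusions survive risk aversion when the trader knows the liquidation value exactly \cite{baruch,cho,be1,be2}; see \cite{hs} for discrete time. Her final position then carries no risk. With a noisy signal it does, and her marginal valuation of the asset falls as she buys. Static models with this feature are classical \cite{glosten,sub}.

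The continuous-time problem was taken up by Chhaibi, Ekren and Noh \cite{cen}, who construct a Gaussian equilibrium after changing the pricing condition. Following \cite{activism,cenv}, their price is the expectation of the trader's final marginal valuation, instead of the liquidation value. Market makers then need not break even, and \cite{cen} reports an expected loss. A heuristic argument in \cite[Section 2.1]{cen} suggests that the change is unavoidable: if the last price differed from her marginal valuation, the trader would trade a little more just before maturity. This leaves open whether Kyle's competitive market has an equilibrium at all once the informed trader bears some risk on her position.

We show that it does. The model is that of \cite{cen}, with two differences of setting. The trader may send a closing order at maturity $T$, and prices off the equilibrium path are required to be semimartingales only on $[0,T)$. Let $\gamma$ be her risk aversion, $\ve$ the variance of the error in her signal, and $\sigma^2T$ the variance of total noise trading.

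\begin{enumerate}
\item[(a)] For all parameter values there is an equilibrium with competitive prices (Theorem \ref{thm:main}). It is explicit up to a planar boundary value problem. The order flow has a predictable drift, because the trader keeps unwinding the position that the market attributes to her.

\item[(b)] It is the only linear equilibrium (Theorem \ref{thm:unique}). Here linear means that her orders are affine in the whole past order flow and in her current marginal valuation, with a trading rate increasing in the latter. No Markov structure is assumed, and the pricing rule is arbitrary off the equilibrium path.

\item[(c)] This equilibrium has a phase transition at a critical value $\varrho_c<1$ of $\varrho=\ve\gamma^2\sigma^2T$ (Theorem \ref{thm:prop}). For $\varrho<\varrho_c$ there is no closing order, Kyle's lambda is U-shaped and blows up like a power of $T-t$, and the price reveals her initial valuation. For $\varrho>\varrho_c$, lambda is bounded, there is a closing order, and revelation is incomplete. The threshold is positive unless her endowment is very uncertain, and the loss of information across it is discontinuous. If her endowment is known and her signal is weak, about a quarter of the variance of the signal is lost at once.
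\end{enumerate}

The heuristic of \cite{cen} presupposes that the price impact stays bounded and that nothing is traded at $T$. In each regime exactly one of these two properties fails.

The closest earlier work besides \cite{cen} is that of Choi, Kwon and Larsen \cite{ckl}, on a risk-neutral trader who must reach a private target exactly; see also \cite{cls}. They use a forecast of the trader's remaining demand as a second state variable, and they find a closing order that the market predicts. Both ideas are used here, and our formula for market depth reduces to their equation (3.12) when the risk-aversion term is dropped. Their model has one regime, with bounded and decreasing price impact, a closing order and incomplete revelation. Vanishing depth at maturity is known to arise from competition between informed traders \cite{bcw}, and incomplete revelation from transaction costs \cite{bd}. Here a single trader produces both, without frictions, on opposite sides of a threshold.

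Our verification uses the change of measure and the state $\chi$ of \cite{cho,be1,cen}. The new ingredient is a two-dimensional potential for the cost of an order flow. It dominates a quadratic function of $\chi$, so the trader still faces the terminal problem of \cite{cen}, while the price is free to differ from her marginal valuation. Uniqueness is proved by letting the trader imitate other realizations of her signal and of the noise.

We do not treat non-Gaussian laws or limits of discrete-time equilibria. We also make no uniqueness claim for strategies that are nonlinear, randomized, or that use the signal and the endowment separately.

Section \ref{s.model} describes the model and Section \ref{s.main} states the results. Section \ref{s.necessary} derives the equilibrium from necessary conditions and proves uniqueness. Section \ref{s.cost} solves the trader's problem, and Section \ref{s.proofs} contains the remaining proofs.

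\subsection{Notations}
We write $\Ec(\cdot)$ for the stochastic exponential, $\Delta X_T=X_T-X_{T-}$, and $\Fc^Y$ for the augmented filtration of a process $Y$. Integrals without limits are over $[0,T)$. From now on $\sigma=1$. The general case follows by a linear time change, which replaces $T$ by $\sigma^2T$.

\section{Model}\label{s.model}

Let $Z$ be a standard Brownian motion on $[0,T]$, the demand of the noise traders. Let $\Xi,\beta,G$ be Gaussian with means $m_\Xi,m_\beta,0$ and variances $\sigma_\Xi^2>0$, $\sigma_\beta^2\ge0$, $\ve>0$. All four are independent. The asset pays $V=\Xi-G$ after the last trade. The informed trader knows her signal $\Xi$ and her endowment $\beta$, and her filtration $\Fc$ is the augmented filtration of $(\Xi,\beta,Z)$. Her utility is $w\mapsto-e^{-\gamma w}$, with $\gamma>0$. If $X$ is her cumulative demand, the market makers observe $Y=X+Z$.

Set
\[
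\kappa=\gamma\ve,\qquad \xi=\Xi-\kappa\beta,\qquad U_t=\xi-\kappa X_t=\Xi-\kappa(\beta+X_t).
\]
We call $U_t$ her \emph{marginal valuation}. The estimate of the liquidation value based on her initial valuation $\xi$ is
\begin{equation}\label{eq:zeta}
\zeta=\E[V|\xi]=m_\Xi+\frac{\xi-\E\xi}{\phi_0},\qquad
\phi_0=1+\frac{\kappa^2\sigma_\beta^2}{\sigma_\Xi^2},\qquad
v_0=\Var\zeta=\frac{\sigma_\Xi^2}{\phi_0}.
\end{equation}
When the endowment is known, $\zeta=\Xi$.

\subsection{Statement of the problem}

\begin{definition}
A \emph{trading strategy} is a continuous $\Fc$-semimartingale $X$ on $[0,T)$, with $X_0=0$ and a finite limit $X_{T-}$, together with an $\Fc_T$-measurable closing order $\Delta X_T$. A \emph{pricing rule} is a real-valued, measurable, non-anticipative functional $\fP$ of paths on $[0,T]$ such that $P=\fP(X+Z)$ is a continuous semimartingale on $[0,T)$ for every strategy $X$.
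\end{definition}

As in \cite{back}, the cost of $X$ is
\begin{equation}\label{eq:cost}
\Cc(X)=\lim_{t\uparrow T}\Big(\int_0^tP_s\,dX_s+\langle P,X\rangle_t\Big)+P_T\Delta X_T .
\end{equation}

\begin{definition}
A strategy is \emph{admissible} for $\fP$ if almost surely the limit in \eqref{eq:cost} exists and $\int P_t^2dt<\infty$, and if $\Ec(-\gamma\int_0^\cdot P\,dZ)$ is a martingale on $[0,T]$.
\end{definition}

The martingale property follows from the Novikov condition imposed in \cite{cen}. The trader's final wealth is $V(\beta+X_T)-\Cc(X)$. Integrating out $G$ and dropping an $\Fc_0$-measurable factor, she minimizes
\begin{equation}\label{eq:problem}
\E\big[e^{-\gamma\Pi(X)}\,\big|\,\Fc_0\big],\qquad
\Pi(X)=\xi X_T-\frac\kappa2X_T^2-\Cc(X)=\frac{\xi^2-U_T^2}{2\kappa}-\Cc(X).
\end{equation}

\begin{definition}\label{def:eq}
A pricing rule $\fP$ and an admissible strategy $X$ form a \emph{competitive equilibrium} if $X$ minimizes \eqref{eq:problem} among admissible strategies, the minimum is finite, and
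\begin{equation}\label{eq:efficient}
P_t=\E[V|\Fc^Y_t],\qquad t\in[0,T].
\end{equation}
\end{definition}

In \cite{cen}, $V$ is replaced by $U_T$ in \eqref{eq:efficient}. By \eqref{eq:problem}, the payoff from trading after time $t$ depends on the trader's private history only through $U_t$. This motivates the following class.

\begin{definition}\label{def:linear}
An equilibrium is \emph{linear} if
\[
dX_t=\Big(\alpha_tU_t+A_t+\int_0^tK(t,s)\,dY_s\Big)dt\quad(t<T),\qquad
\Delta X_T=\alpha_TU_{T-}+A_T .
\]
Here $\alpha,A,K$ are deterministic and continuous for $0\le s\le t<T$, with $\alpha_t>0$ for $t<T$. The constant $\alpha_T$ is arbitrary, and $A_T$ is an $L^2$-limit of affine combinations of the $Y_s$, $s<T$.
\end{definition}

\section{Main result}\label{s.main}

\subsection{Construction of an equilibrium}

For $\theta>0$ and $\phi\ge0$, let $z_\theta(\phi)$ be the smaller root of
\begin{equation}\label{eq:root}
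(1-z)(1-\theta z)=\phi .
\end{equation}
It is strictly decreasing in $\phi$, with $z_\theta(0)=\min(1,1/\theta)$, $z_\theta(1)=0$ and $z_\theta(2+2\theta)=-1$. Put $\Lambda=\kappa/\theta$, and consider the system
\begin{equation}\label{eq:bvp}
\begin{gathered}
\frac1{\lambda_t}=\frac{1-z_t^2}{\Lambda}-\gamma(T-t),\qquad z_t=z_\theta(\phi_t),\\
v_t'=-\lambda_t^2,\qquad \phi_t'=-\frac{\kappa\lambda_t}{v_t},\qquad \phi_{T-}=0,
\end{gathered}
\end{equation}
with the initial values $v_0,\phi_0$ of \eqref{eq:zeta}. By a solution we mean one for which $\lambda,v,\phi$ are positive and finite on $[0,T)$.

\begin{lemma}\label{lem:bvp}
There is exactly one $\theta>0$ for which \eqref{eq:bvp} has a solution, and this solution is unique.
\end{lemma}

The proof is in Section \ref{s.lemma}. We fix this solution and write $z_T,v_T$ for the limits at $T$. It follows from \eqref{eq:bvp} that $|z_t|<1$ and $z'_t>0$ for $t<T$, and that
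\begin{equation}\label{eq:basic}
z_T=\min(1,1/\theta),\qquad \int\lambda_t^2dt\le v_0,\qquad \Lambda\gamma T<1,\qquad d\log v_t=\frac{\lambda_t}{\kappa}\,d\phi_t .
\end{equation}

Given an order flow $Y$, define $(P,r)$ on $[0,T)$ by
\begin{equation}\label{eq:rule}
\begin{aligned}
dP_t&=\lambda_t\Big(dY_t+\frac{z_t'}{\Lambda}r_t\,dt\Big),& P_0&=m_\Xi,\\
dr_t&=z_t\,dP_t,& r_0&=\frac{\kappa m_\beta}{1+\theta(1-z_0)} .
\end{aligned}
\end{equation}
The coefficients $\lambda,z$ are $C^1$, so this linear system is solved path by path. Set also
\begin{equation}\label{eq:chi}
\chi_t=\Big(\frac1\Lambda-\gamma(T-t)\Big)P_t-\frac{z_t}{\Lambda}r_t\quad(t<T),\qquad \chi_T=\chi_{T-}+\Delta Y_T .
\end{equation}
The closing price is
\begin{equation}\label{eq:close}
P_T=\begin{cases}
P_{T-}+r_{T-}+\dfrac{\kappa}{\theta-1}\Delta Y_T&\text{if }\theta>1,\\[2mm]
P_{T-}&\text{if }\theta\le1\text{ and }\Delta Y_T=0,\\
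\Lambda\chi_T&\text{if }\theta\le1\text{ and }\Delta Y_T\ne0 .
\end{cases}
\end{equation}
A limit that fails to exist is replaced by $0$; this never affects the cost of an admissible strategy. We denote the resulting pricing rule by $\fP^*$.

\begin{thm}[Existence of equilibrium]\label{thm:main}
Let $X^*$ be given by
\begin{equation}\label{eq:strategy}
dX^*_t=\frac{\lambda_t}{v_t}(\zeta-P_t)\,dt-\frac{z'_t}{\Lambda}r_t\,dt\quad(t<T),\qquad
\Delta X^*_T=-\frac{(\theta-1)^+}{\kappa}\,r_{T-},
\end{equation}
where $(P,r)$ solves \eqref{eq:rule} for $Y=X^*+Z$. Then $(\fP^*,X^*)$ is a linear competitive equilibrium. In it $X^*$ has finite variation, $P_T=P_{T-}$, and, with $r_T=r_{T-}$,
\begin{equation}\label{eq:meaning}
v_t=\Var(\zeta|\Fc^Y_t),\qquad r_t=\kappa\,\E[\beta+X^*_T|\Fc^Y_t],\qquad P_T-U_T=r_T .
\end{equation}
\end{thm}

\begin{thm}[Uniqueness]\label{thm:unique}
Every linear competitive equilibrium has, almost surely, the trading strategy and the price process of Theorem \ref{thm:main}. If closing orders are forbidden, a linear competitive equilibrium exists if and only if $\theta\le1$.
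\end{thm}

\begin{rmk}
(i) The first term of \eqref{eq:strategy} is Kyle's. The second is public, and its sign is opposite to that of the trader's expected position. Thus the strategy is not inconspicuous in the sense of \cite{cho}.

(ii) The Gaussian variable $r_T=r_0+\int z\,dP$ is non-degenerate. Hence the last price differs from the trader's marginal valuation almost surely.

(iii) Setting $z\equiv0$ in the formula for $\lambda$ gives the price impact $(\Lambda^{-1}-\gamma(T-t))^{-1}$, which has the form found in \cite{baruch,cho,cen}. For $\gamma=0$, the substitution $z=-\mathsf r/(1+\mathsf r)$ turns the formula into the relation between $\lambda$ and the function $\mathsf r>0$ in \cite[(3.12)]{ckl}. Their model thus stays in the region $z\le0$. The transition below comes from the region $z>0$.
\end{rmk}

\subsection{Properties of the equilibrium}

\begin{thm}[Phase transition]\label{thm:prop}
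Let $\varrho=\ve\gamma^2T$ and $w_0=v_0/\ve$. There is a number $\varrho_c\in[0,1)$, depending only on $w_0$ and $\phi_0$, such that $\theta-1$ has the sign of $\varrho-\varrho_c$. It is positive if and only if $\gamma^2\ve^2\sigma_\beta^2<3\sigma_\Xi^2$. The equilibrium of Theorem \ref{thm:main} has the following properties, where $C$ denotes positive constants and the asymptotics are as $t\uparrow T$.
\begin{enumerate}
\item If $\varrho<\varrho_c$, there is no closing order, $P_T=\zeta$, and
\[
\lambda_t\sim C(T-t)^{-\frac{2\theta}{1+3\theta}},\qquad v_t\sim C(T-t)^{\frac{1-\theta}{1+3\theta}} .
\]
\item If $\varrho=\varrho_c$, there is no closing order and $\lambda_t\sim C(T-t)^{-1/3}$, but $v_T>0$.
\item If $\varrho>\varrho_c$, then $v_T>0$, $\lambda_t\to\kappa\theta/(\theta^2-1)$, and the closing order is almost surely nonzero and equal to
\[
\Delta X^*_T=-\Big(1-\frac1\theta\Big)\E[\beta+X^*_{T-}|\Fc^Y_{T-}] .
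\]
\item Kyle's lambda decreases initially and changes direction at most once. It is U-shaped whenever $\varrho\le\varrho_c$.
\item Suppose $\sigma_\beta=0$, so that $w_0=\sigma_\Xi^2/\ve$. Then $\Var(\Xi|\Fc^Y_T)=0$ for $\varrho<\varrho_c$, whereas
\[
\Var(\Xi|\Fc^Y_T)\ge4^{-\exp(w_0)}\sigma_\Xi^2\qquad\text{for all }\varrho\ge\varrho_c .
\]
At $\varrho=\varrho_c$ this variance is at most $\sigma_\Xi^2/4$. Moreover $\varrho_c\le(8\log2-5)w_0$, and the ratio of the two sides tends to $1$ as $w_0\downarrow0$.
\end{enumerate}
\end{thm}

\begin{rmk}
The coefficient $\phi_t$ measures how much the marginal valuation $U_t$ still depends on $\zeta$. Trading drives it to zero, and by \eqref{eq:root} this can happen in two ways. If $\theta\le1$, then $z_t\to1$ and market depth vanishes, which stops the trader from closing the gap $P_T-U_T$. If $\theta>1$, then $z_t\to1/\theta$ and depth stays positive. Traders with different signals then reach the same marginal valuation before the market has told them apart.
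\end{rmk}

\section{Necessary conditions on linear equilibria}\label{s.necessary}

In this section we prove Theorem \ref{thm:unique}, assuming Lemma \ref{lem:bvp} and Theorem \ref{thm:main}. The argument also explains where \eqref{eq:bvp} comes from.

Let $\Hc_1$ and $\Hc_2$ be the $L^2$-closures of the polynomials of degree at most one and two in $\xi$ and the $Z_t$. We use the following standard facts; see \cite[Chapters 6, 14 and 15]{janson} for the first three.
\begin{enumerate}
\item[(G1)] On $\Hc_2$, convergence in probability implies convergence in $L^2$.
\item[(G2)] Let $F\in\Hc_2$ with $\E[e^F|\Fc_0]<\infty$. Then $\log\E[e^F|\Fc_0]$ is a quadratic polynomial in $\xi$. Under the measure with density $e^F/\E[e^F|\Fc_0]$, the pair $(\xi,Z)$ is Gaussian, and the new $L^2$-norm on $\Hc_1$ is equivalent to the old one. This is seen by diagonalizing the second-chaos part of $F$.
\item[(G3)] Let $x\in\R$, and let $h$ be deterministic with $h_0=0$ and $h'\in L^2$. The shift $\Theta(\xi,Z)=(\xi+x,Z+h)$ preserves null sets. For $F\in\Hc_2$, $F\circ\Theta$ is the sum of $F$, the directional derivative $\pa F\in\Hc_1$, and a constant that is quadratic in $(x,h)$. For $F\in\Hc_1$, $F\circ\Theta-F=\pa F$ is a constant, bounded by a multiple of $\|F\|_{2}$.
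\item[(G4)] If $P$ is adapted, $\Hc_1$-valued and bounded in $L^2$, then $\Ec(-\gamma\int_0^\cdot P\,dZ)$ is a martingale. Indeed, by Jensen's inequality Novikov's condition holds on short intervals.
\end{enumerate}

Fix a linear competitive equilibrium $(\fP,X)$, and write $\Pi=\Pi(X)$. In this section $\lambda,v,\phi,\theta,z,r$ are defined afresh from this equilibrium.

Let $c_t=\exp(-\kappa\int_0^t\alpha_sds)$ and $\phi_t=\phi_0c_t$. For $t<T$, Definition \ref{def:linear} gives
\begin{equation}\label{eq:U}
U_t=c_t\xi+\text{an absolutely continuous affine functional of }Y_{[0,t]} .
\end{equation}
Consequently $Y$ and $O_t=\int_0^tc_s\alpha_s\xi\,ds+Z_t$ differ by a linear Volterra term with continuous kernel. Each is therefore an affine non-anticipative functional of the other. By \eqref{eq:efficient} and the Kalman--Bucy filter \cite{ls}, $P_t=\E[\zeta|\Fc^Y_t]$, and $v_t=\Var(\zeta|\Fc^Y_t)$ satisfies
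\begin{equation}\label{eq:filter}
dP_t=\lambda_t\,dW_t,\qquad \lambda_t=\phi_t\alpha_tv_t>0,\qquad v'=-\lambda^2,\qquad \phi'=-\frac{\kappa\lambda}{v} .
\end{equation}
Here $dW=(\lambda/v)(\zeta-P)dt+dZ$ is an $\Fc^Y$-Brownian motion. The process $Y-W$ has an $\Fc^Y$-adapted derivative that is locally bounded in $L^2$ on $[0,T)$. By (G1), $X_T,P_T\in\Hc_1$ and $\Pi\in\Hc_2$, and $Y$ is bounded in $L^2$.

Define
\[
S_t=\xi+\kappa Z_t+\kappa\gamma\int_0^tP_sds,\qquad
\Kc=\int P\,dY+P_T\Delta Y_T+\frac\gamma2\int P^2dt .
\]
The next proposition says that $\Kc$, which is a functional of the whole order flow, is a function of the single variable $S_T$.

\begin{proposition}\label{p:terminal}
There are constants $b\le1$ and $\ell$ such that, almost surely,
\[
U_T=bS_T+\ell,\qquad \Kc=\Psi(S_T),
\]
where $\Psi$ is a polynomial with $\kappa\Psi'(s)=(1-b)(bs+\ell)$.
\end{proposition}

\begin{proof}
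{\it Step 1: Imitation strategies.}
For a shift $\Theta$ as in (G3), let $X^\Theta=X\circ\Theta+h$. Its order flow is $Y\circ\Theta$, so its price is $P\circ\Theta$, and it is admissible by (G3) and (G4). From \eqref{eq:problem},
\begin{equation}\label{eq:imitate}
\Pi(X^\Theta)=\Big[\Pi-xX_T+\int(U_T-P)\,dh\Big]\circ\Theta-xh_T-\frac\kappa2h_T^2 .
\end{equation}
If $X^\Theta=X$ on $[0,t]$, the trader can switch to $X^\Theta$ on any event of $\Fc_t$. Hence
\begin{equation}\label{eq:condopt}
\E\big[e^{-\gamma\Pi(X^\Theta)}\big|\Fc_t\big]\ge\E\big[e^{-\gamma\Pi}\big|\Fc_t\big].
\end{equation}
By (G2), $\E[e^{-\gamma\Pi}|\Fc_0]=e^{-\gamma J(\xi)}$ for a quadratic $J$. Let $\tilde\P$ have density $e^{-\gamma(\Pi-J(\xi))}$. Write $\tilde\E_t$ for its conditional expectation given $\Fc_t$, and put $N_t=\tilde\E_t[U_T]\in\Hc_1$.

\medskip
{\it Step 2: Shifting future noise.}
Take $x=0$ and $h=0$ on $[0,t]$. By the Cameron--Martin formula, \eqref{eq:condopt} reads
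\[
\tilde\E_t\big[e^{H}\big]\ge\exp\Big(\frac12\int(h')^2ds-\frac{\gamma\kappa}2h_T^2\Big),\qquad
H=\int h'\,dZ+\gamma\int(P-U_T)\,dh .
\]
The variable $H$ is conditionally Gaussian. Replacing $h$ by its multiples, we get
\begin{equation}\label{eq:foc}
\tilde\E_t[H]=0,\qquad \tilde\E_t[H^2]\ge\int(h')^2ds-\gamma\kappa h_T^2 .
\end{equation}
The equality shows that $\tilde Z=Z+\gamma\int_0^\cdot(P-N)ds$ is a $\tilde\P$-martingale, hence a Brownian motion. The density process of $\tilde\P$ is the stochastic exponential of an integral against $Z$, and Girsanov's theorem identifies the integrand as $-\gamma(P-N)$. Thus
\begin{equation}\label{eq:Pi}
\Pi=J(\xi)+\int(P-N)\,dZ+\frac\gamma2\int(P-N)^2dt .
\end{equation}
Under $\tilde\P$, $(N,\tilde Z)$ is a Gaussian martingale, so its bracket is deterministic. By martingale representation, for a deterministic $b_\cdot\in L^2(0,T)$,
\begin{equation}\label{eq:N}
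N_t=N_0+\kappa\int_0^tb_s\,d\tilde Z_s .
\end{equation}

\medskip
{\it Step 3: Shifting the type at fixed past order flow.}
Fix $t<T$ and consider multiples of the direction $x=1$, $h_s=(c_{s\wedge t}-1)/\kappa$. These shifts leave $O$, hence $Y$ and $P$, unchanged on $[0,t]$. By \eqref{eq:U}, $X^\Theta=X$ on $[0,t]$. By (G3) and \eqref{eq:condopt}, the first-order term of \eqref{eq:imitate} has zero $\tilde\E_t$-expectation. Since $\kappa X_T=\xi-U_T$, this means
\[
\tilde\E_t\Big[\kappa\,\pa\Pi-\xi+c_tU_T-\int_0^tP\,dc\Big]=0 .
\]
Differentiating \eqref{eq:Pi} gives
\[
\kappa\,\pa\Pi=\kappa J'(\xi)+\kappa\int\pa(P-N)\,d\tilde Z+\int_0^t(P-N)\,dc .
\]
For $s\le t$ we have $\pa P_s=0$, and $n_s=\pa N_s$ is deterministic and does not depend on $t$. Since $c_tN_t-\int_0^tN\,dc=N_0+\int_0^tc\,dN$, we obtain
\[
\kappa J'(\xi)-\xi+N_0+\kappa\int_0^t(c_sb_s-n_s)\,d\tilde Z_s=0,\qquad t<T .
\]
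Therefore $\kappa J'(\xi)=\xi-N_0$, and $n=cb$ almost everywhere. Applying $\pa$ to \eqref{eq:N} gives
\[
n_t=n_0+\int_0^tb\,dc-\kappa\gamma\int_0^tbn\,ds .
\]
We may thus take $b=n/c$ everywhere on $[0,T)$, and then
\[
b_t'=-\kappa\gamma b_t^2,\qquad b_0=\frac{\pa N_0}{\pa\xi} .
\]
A solution that explodes at $T$ is not square integrable. So $b_t$ has a finite limit, which we call $b$.

Now take $t=0$ and $h_s=s$ in \eqref{eq:foc}. By \eqref{eq:N}, $H=\int(h'_s-\gamma\kappa b_sh_s)\,d\tilde Z_s$. Integration by parts and the equation for $b_t$ show that its variance is $\int(h')^2ds-\gamma\kappa bh_T^2$. Hence $b\le1$.

\medskip
{\it Step 4: Integration.}
By \eqref{eq:N}, $dN=b_t(dS-\kappa\gamma N\,dt)$, and $N_0-b_0\xi$ is constant. It follows that $N_t=b_tS_t+\ell_t$, with $\ell_t$ deterministic and $\ell'_t=-\kappa\gamma b_t\ell_t$. At $t=T$ this is the first claim, with $\ell=\ell_T$.

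Let $\psi(t,s)=\frac12b_ts^2+\ell_ts$. Up to additive constants, we have $\kappa J(\xi)=\frac12\xi^2-\psi(0,\xi)$ and, by It\^o's formula,
\[
\int N\,dS-\frac{\kappa\gamma}2\int N^2dt=\psi(T,S_T)-\psi(0,\xi).
\]
Since $\Kc=\Cc(X)+\int P\,dZ+\frac\gamma2\int P^2dt$, equations \eqref{eq:problem} and \eqref{eq:Pi} give
\begin{align*}
\kappa\Kc&=\frac{\xi^2-U_T^2}2-\kappa J(\xi)+\int N\,dS-\frac{\kappa\gamma}2\int N^2dt\\
&=\psi(T,S_T)-\frac12(bS_T+\ell)^2+\text{const}.
\end{align*}
This is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
{\it Step 1: Market depth.}
For $t<T$, let $\bar S_t=\E[S_T|\Fc^Y_t]$ and $\bar Y_t=\E[Y_T|\Fc^Y_t]$. By definition,
\begin{equation}\label{eq:SU}
S_t=U_t+\kappa Y_t+\kappa\gamma\int_0^tP_sds .
\end{equation}
We have $\bar S_t=\E[S_t|\Fc^Y_t]+\kappa\gamma(T-t)P_t$. By \eqref{eq:U}, $\E[U_t|\Fc^Y_t]$ equals $\phi_tP_t$ plus a process of finite variation. Hence the martingale $\bar S$ satisfies
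\[
d\bar S_t=\omega_t\,dW_t,\qquad \omega_t=\kappa+\big(\phi_t+\kappa\gamma(T-t)\big)\lambda_t .
\]
By \eqref{eq:SU} and Proposition \ref{p:terminal},
\begin{equation}\label{eq:YT}
\kappa Y_T+\kappa\gamma\int P\,dt=(1-b)S_T-\ell .
\end{equation}
So $d\bar Y_t=(\nu_t-\gamma(T-t)\lambda_t)\,dW_t$, where $\nu=(1-b)\omega/\kappa$.

Integration by parts gives
\[
\Kc=P_TY_T-\int Y\,dP-Y_{T-}\Delta P_T-\int\lambda\,dt+\frac\gamma2\int P^2dt .
\]
Condition the identity $\Kc=\Psi(S_T)$ on $\Fc^Y_t$. Conditional covariances are deterministic and $P$ is a martingale, so the process
\[
P_t\bar Y_t-\int_0^tY\,dP+\frac\gamma2\int_0^tP^2ds+\frac\gamma2(T-t)P_t^2-\Psi(\bar S_t)
\]
is deterministic. Its $dW$-coefficient vanishes, which means
\begin{equation}\label{eq:first}
\lambda_t(\bar Y_t-Y_t)=\nu_t\,(b\bar S_t+\ell-P_t).
\end{equation}
Take the covariance of \eqref{eq:first} with $W_t-W_{t-\delta}$, divide by $\delta$, and let $\delta\downarrow0$. This gives
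\[
\lambda\big(\nu-\gamma(T-t)\lambda-1\big)=\nu(b\omega-\lambda).
\]
By the definitions of $\nu$ and $\omega$, this is equivalent to
\begin{equation}\label{eq:second}
\phi\lambda^2=(2b-1)\,\omega\lambda+b(1-b)\,\omega^2 .
\end{equation}
Since $\omega>\phi\lambda>0$, the cases $b\le0$ and $b=1$ are impossible. So $0<b<1$. Put
\[
\theta=\frac{1-b}b,\qquad\Lambda=\frac\kappa\theta,\qquad z_t=1-\frac{b\omega_t}{\lambda_t}<1 .
\]
Then \eqref{eq:second} becomes $\phi=(1-z)(1-\theta z)$. As $\phi>0$ and $z<1$, we have $z_t=z_\theta(\phi_t)$. The definition of $\omega$ now gives
\[
\frac\kappa{\lambda_t}=(1+\theta)(1-z_t)-\phi_t-\kappa\gamma(T-t)=\theta(1-z_t^2)-\kappa\gamma(T-t).
\]
In particular $z_t>-1$, that is, $\phi_t<2+2\theta=2/b$.

\medskip
{\it Step 2: The terminal condition.}
The function $\phi$ decreases. Suppose that $\phi_{T-}>0$. Then $z_t$ converges in $(-1,1)$, so $\lambda$ is bounded. Since $d\log v=\lambda\,d\phi/\kappa$, we get $v_{T-}>0$. The variable $\eta=\zeta-P_{T-}$ is then a non-degenerate Gaussian, independent of $\Fc^Y_{T-}$.

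Up to $\Fc^Y_{T-}$-measurable terms, \eqref{eq:U} and \eqref{eq:SU} give $S_T=\phi_{T-}\eta$, and \eqref{eq:YT} gives $\kappa\Delta Y_T=(1-b)\phi_{T-}\eta$. The closing order therefore reveals $\zeta$, and $P_T=P_{T-}+\eta$. Comparing the coefficients of $\eta^2$ in $\Kc=\Psi(S_T)$ yields
\[
(1-b)\phi_{T-}=\tfrac12b(1-b)\phi_{T-}^2 .
\]
So $\phi_{T-}=2/b$, which contradicts Step 1. Hence $\phi_{T-}=0$. With \eqref{eq:filter}, this shows that $(\theta,\lambda,v,\phi)$ is the solution given by Lemma \ref{lem:bvp}.

\medskip
{\it Step 3: The strategy.}
Let $r=P-b\bar S-\ell$, so that $r_t=P_t-\E[U_T|\Fc^Y_t]$. Then $dr=(\lambda-b\omega)dW=z\,dP$. Since $\nu=\lambda(1-z)/\Lambda$, \eqref{eq:first} reads
\begin{equation}\label{eq:Ybar}
Y_t=\bar Y_t+\frac{1-z_t}{\Lambda}\,r_t .
\end{equation}
At $t=0$ we also have $r_0=\kappa m_\beta+\kappa\bar Y_0$, so $r_0$ is as in \eqref{eq:rule}. Taking finite variation parts in \eqref{eq:Ybar} gives $dY=dW-z'r\,dt/\Lambda$. This is \eqref{eq:rule} and the first part of \eqref{eq:strategy}.

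As $\phi_{T-}=0$, the variable $U_{T-}$, and hence $Y_T$, is $\Fc^Y_{T-}$-measurable. So $P_T=P_{T-}$ and $Y_T=\bar Y_{T-}$. By \eqref{eq:Ybar},
\[
\Delta X_T=-\frac{1-z_T}{\Lambda}\,r_{T-}=-\frac{(\theta-1)^+}{\kappa}\,r_{T-} .
\]

Finally, if $X$ has no closing order, then neither has any $X^\Theta$. The whole argument thus applies when closing orders are forbidden. Since $r_{T-}$ is non-degenerate, it forces $\theta\le1$. Conversely, for $\theta\le1$ the equilibrium of Theorem \ref{thm:main} has no closing order.
\end{proof}

\section{The cost of an order flow}\label{s.cost}

We return to the solution of Lemma \ref{lem:bvp} and to the rule $\fP^*$. For any strategy $X$ and $t<T$, define the potential
\[
j_t=\frac{P_t^2}{2\lambda_t}+\frac{(r_t-z_tP_t)^2}{2\Lambda} .
\]

\begin{lemma}\label{lem:potential}
For every strategy, on $[0,T)$,
\begin{equation}\label{eq:dj}
d\chi=dY+\gamma P\,dt,\qquad dj=P\,dY+\frac\gamma2P^2dt+\frac\lambda2\,d\langle Y\rangle,\qquad j\ge\frac\Lambda2\chi^2 .
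\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bvp} and \eqref{eq:rule},
\[
d(r-zP)=-z'P\,dt,\qquad \Big(\frac1\lambda\Big)'=\gamma-\frac{2zz'}\Lambda,\qquad \frac{dP}\lambda=dY+\frac{z'r}\Lambda dt ,
\]
and \eqref{eq:chi} can be written $\chi=P/\lambda-z(r-zP)/\Lambda$. It\^o's formula gives both differentials, all terms containing $z'$ cancelling. By the Cauchy--Schwarz inequality,
\[
\chi^2\le2j\Big(\frac1\lambda+\frac{z^2}\Lambda\Big)=2j\Big(\frac1\Lambda-\gamma(T-t)\Big)\le\frac{2j}\Lambda .\qedhere
\]
\end{proof}

\begin{proposition}\label{p:verify}
Let $X$ be admissible for $\fP^*$. Suppose that it has finite variation, that $P$ and $r$ have finite limits at $T$, and that
\begin{equation}\label{eq:targets}
\Delta X_T=-\frac{1-z_T}\Lambda\,r_{T-},\qquad U_T=\Lambda\chi_T .
\end{equation}
Then $X$ minimizes \eqref{eq:problem}, and the minimum is finite.
\end{proposition}

\begin{proof}
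Let $X$ first be any admissible strategy, and let $C_0=j_0+\frac12\int\lambda\,dt$. This constant is finite by \eqref{eq:basic}. We claim that
\begin{equation}\label{eq:costbound}
\Cc(X)\ge\frac\Lambda2\chi_T^2-C_0-\int P\,dZ-\frac\gamma2\int P^2dt ,
\end{equation}
with equality under the hypotheses of the proposition.

We have $d\langle P,X\rangle=\lambda\,d\langle Y,X\rangle$ and $2\langle Y,X\rangle_t-\langle Y\rangle_t=\langle X\rangle_t-t$. So \eqref{eq:dj} gives, for $t<T$,
\[
\int_0^tP\,dX+\langle P,X\rangle_t=j_t-j_0-\int_0^tP\,dZ-\frac\gamma2\int_0^tP^2ds+\frac12\int_0^t\lambda\,(d\langle X\rangle-ds).
\]
The term in $d\langle X\rangle$ is nonnegative, and it vanishes if $X$ has finite variation. By \eqref{eq:dj} and admissibility, $\chi_{T-}$ exists. It remains to compare $\liminf_{t\uparrow T}j_t+P_T\Delta X_T$ with $\frac\Lambda2\chi_T^2$. Whenever $P$ and $r$ converge,
\begin{equation}\label{eq:jT}
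\Lambda\chi_{T-}=P_{T-}-z_Tr_{T-},\qquad j_{T-}=\frac\Lambda2\chi_{T-}^2+\frac{1-z_T^2}{2\Lambda}r_{T-}^2 .
\end{equation}

Suppose $\theta\le1$. Then $\liminf j_t\ge\frac\Lambda2\chi_{T-}^2$ by \eqref{eq:dj}, and
\[
P_T\Delta X_T=\Lambda\chi_T(\chi_T-\chi_{T-})\ge\frac\Lambda2(\chi_T^2-\chi_{T-}^2).
\]
Since $z_T=1$, both inequalities are equalities under the hypotheses of the proposition.

Suppose $\theta>1$. Then $\lambda$ is bounded, $v_T>0$ by \eqref{eq:basic}, and $z_\theta$ is smooth at $0$. So $\lambda$ and $z$ are $C^1$ on $[0,T]$, and $P,r$ converge for every strategy. As $\kappa/(\theta-1)=\Lambda/(1-z_T)$, formulas \eqref{eq:close} and \eqref{eq:jT} give
\[
j_{T-}+P_T\Delta X_T-\frac\Lambda2\chi_T^2=\frac{\Lambda(1+z_T)}{2(1-z_T)}\Big(\Delta X_T+\frac{1-z_T}\Lambda r_{T-}\Big)^2 .
\]
This proves \eqref{eq:costbound} and its equality case.

We conclude as in \cite{cen}. Let $\Q$ have density $\Ec(-\gamma\int_0^\cdot P\,dZ)_T$. Then $Z^\Q=Z+\gamma\int_0^\cdot P\,ds$ is a $\Q$-Brownian motion independent of $\Fc_0$. By \eqref{eq:dj}, $\chi_T=X_T+\chi_0+Z^\Q_T$. Define
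\[
\Gamma(\xi,y)=\max_{x\in\R}\Big\{\xi x-\frac\kappa2x^2-\frac\Lambda2(x+y)^2\Big\}=\frac{(\xi-\Lambda y)^2}{2(\kappa+\Lambda)}-\frac\Lambda2y^2 .
\]
For $y=\chi_0+Z^\Q_T$, the maximum is attained at $x=X_T$ exactly when $U_T=\Lambda\chi_T$. Therefore
\begin{align*}
\E\big[e^{-\gamma\Pi(X)}\big|\Fc_0\big]
&\ge e^{-\gamma C_0}\,\E^\Q\big[e^{-\gamma\Gamma(\xi,\chi_0+Z_T^\Q)}\big|\Fc_0\big]\\
&=e^{-\gamma C_0}\,\E\big[e^{-\gamma\Gamma(\xi,\chi_0+Z_T)}\big|\Fc_0\big],
\end{align*}
with equality under the hypotheses of the proposition. The last expression does not depend on $X$. It is finite because $\gamma T\kappa\Lambda/(\kappa+\Lambda)<\gamma T\Lambda<1$.
\end{proof}

\begin{rmk}
Although $\lambda$ may be unbounded, every strategy with a bounded trading rate is admissible for $\fP^*$. In particular the trader is free to abstain. Indeed $P^2\le2\lambda j$, so \eqref{eq:dj}, localization and Gronwall's lemma bound $\E j_t$, and hence $\E\int P^2dt$. Next, stop $\Ec(-\gamma\int_0^\cdot P\,dZ)$ along a localizing sequence. Under the corresponding measures, $j\ge0$ has drift $P\,dX/dt-\frac\gamma2P^2+\frac\lambda2$. This bounds the expectation of the stopped integral $\int P^2dt$, and so the relative entropies, uniformly. The stopped densities are therefore uniformly integrable.
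\end{rmk}

\section{Proofs}\label{s.proofs}

\subsection{Proof of Lemma \ref{lem:bvp}}\label{s.lemma}

Let $f_\theta(\phi)=\theta(1-z_\theta(\phi)^2)\le\theta$. For $\phi>0$ and $z=z_\theta(\phi)$, implicit differentiation of \eqref{eq:root} gives
\begin{equation}\label{eq:fder}
\pa_\phi f_\theta=\frac{1+\theta}{\sqrt{(1-\theta)^2+4\theta\phi}}-1,\qquad
\pa_\theta f_\theta=\frac{(1-z)\big(1+z+\theta(1-z)\big)}{\sqrt{(1-\theta)^2+4\theta\phi}} .
\end{equation}
Thus $\pa_\phi f_\theta>-1$, and $\pa_\theta f_\theta>0$ wherever $f_\theta>0$. Also, if $f_\theta(\phi_0)>0$, then $f_\theta>0$ on $(0,\phi_0]$.

Along a solution $\phi$ is strictly decreasing, so we may use $x=\phi_0-\phi$ as the independent variable. Put $s=\kappa\gamma t$, $p=\kappa/\lambda$ and $w=v/\ve$, and recall that $\varrho=\kappa\gamma T$. With a dot for $d/dx$, the system becomes
\begin{equation}\label{eq:shoot}
\dot s=pw,\qquad\dot w=-\frac wp,\qquad p=f_\theta(\phi_0-x)-\varrho+s,\qquad s(0)=0,\quad w(0)=w_0 .
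\end{equation}
For $\theta>0$ and $\varrho\ge0$ with $p(0)>0$, let $[0,x_*)\subset[0,\phi_0)$ be the maximal interval on which the solution exists with $p>0$. Either $x_*=\phi_0$, or $p\to0$ at $x_*$. Define
\[
\Tc(\theta,\varrho)=s(x_*-)=\int_0^{x_*}pw\,dx,
\]
and set $\Tc(\theta,\varrho)=0$ if $p(0)\le0$.

For $\varrho>0$, solutions of \eqref{eq:bvp} correspond exactly to roots of $\Tc(\theta,\varrho)=\varrho$. Indeed, at such a root $x_*<\phi_0$ would give $p(x_*-)=f_\theta(\phi_0-x_*)>0$, which is impossible. So $\phi$ reaches $0$ exactly at time $T$. The converse is immediate.

\medskip
{\it Step 1: Monotonicity.}
Suppose that $\Tc(\theta_1,\varrho_1)>0$, $\theta_2\ge\theta_1$ and $\varrho_2\le\varrho_1$, with one of the last two inequalities strict. Then $f_{\theta_2}-\varrho_2>f_{\theta_1}-\varrho_1$ on $(0,\phi_0]$, so $p_2>p_1$ initially. As long as this holds, we have $w_2\ge w_1$ and hence $s_2\ge s_1$. By the formula for $p$, the functions $p_2$ and $p_1$ cannot meet. So the second solution lives at least as long as the first, and $\Tc(\theta_2,\varrho_2)>\Tc(\theta_1,\varrho_1)$.

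\medskip
{\it Step 2: Continuity.}
By \eqref{eq:fder}, $\dot p\le1+w_0p$. Let $M=e^{w_0\phi_0}$, fix $x_0<x_*$, and put $\delta=p(x_0)$. For $x\ge x_0$, Gronwall's lemma and then the equation for $w$ give
\[
p(x)\le M(\delta+x-x_0),\qquad w(x)\le w_0\Big(\frac\delta{\delta+x-x_0}\Big)^{1/M} .
\]
In particular $p\le M(\theta+\phi_0)$, and
\[
\int_{x_0}^{x_*}pw\,dx\le Mw_0\,\delta^{1/M}(\delta+\phi_0)^{1-1/M}(\phi_0-x_0).
\]
The right side tends to $0$ as $x_0\uparrow x_*$, since either $\delta\to0$ or $x_0\to\phi_0$. On $[0,x_0]$ the solution depends continuously on $(\theta,\varrho)$, so the tail is also small for nearby parameters. Hence $\Tc$ is continuous where $p(0)>0$. The same bound with $x_0=0$ gives continuity at the remaining points.

\medskip
{\it Step 3: Conclusion.}
If $\theta\le\varrho$, then $\Tc(\theta,\varrho)=0$. By \eqref{eq:root}, $|z_\theta|\le\phi_0/\theta$ on $[0,\phi_0]$, so $p\ge\theta-\phi_0^2/\theta-\varrho$. As $\theta\to\infty$, it follows that $p\to\infty$ and $w\to w_0$ uniformly, and so $\Tc\to\infty$. By Steps 1 and 2, the equation $\Tc(\theta,\varrho)=\varrho$ has exactly one root. \qed

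\subsection{Proof of Theorem \ref{thm:main}}

{\it Step 1: Filtering.}
On $[0,T)$, equations \eqref{eq:rule} and \eqref{eq:strategy} are equivalent to
\[
dP=\lambda\,dW,\qquad dW=\frac\lambda v(\zeta-P)dt+dZ,\qquad dr=z\,dP,\qquad dY=dW-\frac{z'r}\Lambda dt .
\]
This linear system has a unique solution, with values in $\Hc_1$. The processes $Y$, $W$ and $\int_0^\cdot(\lambda/v)\zeta\,ds+Z$ determine each other through linear Volterra equations, so they generate the same filtration. Since $v'=-(\lambda/v)^2v^2$, the Kalman--Bucy theorem shows that $\zeta$ is $\mathcal N(P_t,v_t)$ given $\Fc^Y_t$, and that $W$ is an $\Fc^Y$-Brownian motion. The variable $V-\zeta$ is centered and independent of $(\xi,Z)$. Hence \eqref{eq:efficient} holds for $t<T$.

By \eqref{eq:basic}, $P$ and $r$ are $L^2$-bounded $\Fc^Y$-martingales, so they converge at $T$. The closing order is $\Fc^Y_{T-}$-measurable, and \eqref{eq:close} gives $P_T=P_{T-}$. Thus \eqref{eq:efficient} also holds at $T$.

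\medskip
{\it Step 2: Admissibility.}
We have
\[
\E\int\frac\lambda v|\zeta-P|\,dt\le\int\frac\lambda{\sqrt v}\,dt=\frac1\kappa\int\sqrt v\,|\phi'|\,dt\le\frac{\phi_0\sqrt{v_0}}\kappa .
\]
Also $\int z'|r|\,dt\le2\sup_t|r_t|$. So $X^*$ has finite variation on $[0,T]$, and its cost converges. Admissibility follows from (G4).

\medskip
{\it Step 3: Optimality.}
We claim that, for $t<T$,
\begin{equation}\label{eq:Ustar}
U_t=\phi_t(\zeta-P_t)+P_t-\big(1+\theta(1-z_t)\big)r_t .
\end{equation}
At $t=0$ this is \eqref{eq:zeta} together with the choice of $r_0$. In the differential of the right side, the coefficient of $dP$ is $1-\phi-z(1+\theta(1-z))$, which is zero by \eqref{eq:root}. What remains is
\[
\phi'(\zeta-P)\,dt+\theta z'r\,dt=-\kappa\,dX^*=dU .
\]
This proves \eqref{eq:Ustar}. Solving it for $\zeta-P_t$ shows that $X^*$ is linear in the sense of Definition \ref{def:linear}, with $\alpha=\lambda/(v\phi)$ on $[0,T)$.

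The closing order in \eqref{eq:strategy} equals $-(1-z_T)r_{T-}/\Lambda$. Since $\phi_{T-}=0$, \eqref{eq:Ustar} and \eqref{eq:jT} give
\begin{align*}
U_T&=U_{T-}+\theta(1-z_T)r_{T-}=P_{T-}-r_{T-},\\
\Lambda\chi_T&=P_{T-}-z_Tr_{T-}-(1-z_T)r_{T-}=P_{T-}-r_{T-}.
\end{align*}
So \eqref{eq:targets} holds, and $X^*$ is optimal by Proposition \ref{p:verify}. Finally, conditioning $\kappa(\beta+X_T^*)=\Xi-P_T+r_T$ on $\Fc^Y_t$ completes the proof of \eqref{eq:meaning}. \qed

\subsection{Proof of Theorem \ref{thm:prop}}

We keep the notation of Section \ref{s.lemma}. Note that $f_1(\phi)=2\sqrt\phi-\phi\le1$. The map $\varrho\mapsto\Tc(1,\varrho)-\varrho$ is continuous, strictly decreasing, and negative at $1$. It is positive at $0$ if and only if $f_1(\phi_0)>0$, that is, $\phi_0<4$, and otherwise it vanishes there. Let $\varrho_c\in[0,1)$ be its zero. By the monotonicity of $\Tc$ in $\theta$, the root $\theta$ is smaller than, equal to or larger than $1$ according as $\varrho$ is smaller than, equal to or larger than $\varrho_c$. The condition $\phi_0<4$ is $\gamma^2\ve^2\sigma_\beta^2<3\sigma_\Xi^2$.

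Now regard $p$, $w$ and $u=\kappa\gamma(T-t)$ as functions of $\phi\in(0,\phi_0]$, and write $f=f_\theta$. Then
\begin{equation}\label{eq:back}
p=f-u,\qquad u(\phi)=\int_0^\phi pw\,d\phi',\qquad \frac{d\log w}{d\phi}=\frac1p,\qquad 0\le u(\phi)\le w_0\int_0^\phi f\,d\phi' .
\end{equation}

(1) For $\theta<1$, $f(0)=0$ and \eqref{eq:fder} give $f=\frac{2\theta}{1-\theta}\phi+O(\phi^2)$. So $u=O(\phi^2)$ and $1/p=\frac{1-\theta}{2\theta\phi}+O(1)$. Integrating \eqref{eq:back},
\[
w\sim C\phi^{\frac{1-\theta}{2\theta}},\qquad u\sim C\phi^{\frac{1+3\theta}{2\theta}}\qquad(\phi\downarrow0).
\]
As $\lambda=\kappa/p$, this gives both exponents. Since $v_T=0$, we have $P_T=\zeta$.

(2) For $\theta=1$, $u=O(\phi^{3/2})$ and $p\sim2\sqrt\phi$. Now $1/p$ is integrable at $0$, so $v_T>0$. Then $u\sim C\phi^{3/2}$, whence $\lambda_t\sim C(T-t)^{-1/3}$.

(3) For $\theta>1$, $p\to f(0)=\theta-1/\theta>0$. This gives the limit of $\lambda$, and $v_T>0$. By \eqref{eq:Ustar} and $z_T=1/\theta$, we have $\kappa\,\E[\beta+X^*_{T-}|\Fc^Y_{T-}]=\theta r_{T-}$. The formula for the closing order follows from \eqref{eq:strategy}, and $r_{T-}$ is non-degenerate.

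(4) By \eqref{eq:back}, $dp/d\phi=f'-pw$. At a zero of this derivative, $d^2p/d\phi^2=f''-w$, which is negative by \eqref{eq:fder}. So $p$ has at most one critical point, and that point is a maximum. Since $\phi_0\ge1$, we have $f'(\phi_0)\le0$, and hence $dp/d\phi<0$ at $\phi_0$. As $\phi$ decreases in time, $\lambda$ decreases initially. If $\theta\le1$, then $\lambda\to\infty$, so it does change direction.

(5) Here $\phi_0=1$ and $\zeta=\Xi$. On $(0,1]$ we have $f'\ge0$, so $\frac d{d\phi}(e^{w_0\phi}p)\ge f'$. Together with $p(0+)=f(0)$, this gives
\[
e^{-w_0}f\le p\le f .
\]
For $\theta\ge1$ we have $f\ge f_1$, and $\int_\phi^1d\phi'/f_1=2\log(2-\sqrt\phi)$. Hence
\[
\frac{w(\phi)}{w_0}\ge(2-\sqrt\phi)^{-2\exp(w_0)}\quad\text{if }\theta\ge1,\qquad
\frac{w(\phi)}{w_0}\le(2-\sqrt\phi)^{-2}\quad\text{if }\theta=1 .
\]
Letting $\phi\downarrow0$ gives the bounds on $v_T$. For $\theta=1$, the same estimates give
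\[
\frac{\varrho_c}{w_0}=\int_0^1p\,\frac w{w_0}\,d\phi\le\int_0^1\frac{f_1(\phi)}{(2-\sqrt\phi)^2}\,d\phi=\int_0^1\frac{2y^2}{2-y}\,dy=8\log2-5 .
\]
The lower bounds on $p$ and $w/w_0$ converge uniformly to the upper bounds as $w_0\downarrow0$, so $\varrho_c/w_0\to8\log2-5$. \qed

\end{document}
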